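\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Convergence Rate of the Krasulina Estimator]{A Short Proof of the Convergence Rate of the Krasulina Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Online PCA, Krasulina scheme, rate of convergence, random initialization}

\begin{abstract}
Krasulina's scheme performs principal component analysis one observation at a time. Let $X_1,X_2,\dots$ be i.i.d.\ centered vectors with covariance $\Sigma$ and a finite fourth moment. Chen \cite{chen} stated that the scheme finds the smallest eigenvalue of $\Sigma$ and its eigenvector with errors of order $n^{-1/2}$. As printed, that statement is false. We correct it, show that the corrections are needed, and give a short proof for every admissible learning rate. The upper bound comes from expanding three squares. A comparison of two trajectories shows that a random start succeeds almost surely, and also gives a lower bound. For a random start, learning rate $c/n$ and eigengap $g$, the loss is at most of order $n^{-1/2}$ in probability if and only if $4cg\ge1$, and exactly of that order if and only if $4cg=1$.
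\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) estimates the eigenvalues and eigenvectors of a covariance matrix from a sample. Let $X_1,X_2,\dots$ be i.i.d.\ centered vectors in $\R^d$, $d\ge2$, and put $A_n=X_nX_n^T$ and $\Sigma=E[A_n]$. Let $\lambda_1<\lambda_2\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\theta_1,\dots,\theta_d$, and let $g=\lambda_2-\lambda_1$.

Offline PCA stores a $d\times d$ matrix. The online scheme of Krasulina \cite{krasulina} stores one vector. It starts from $V_0\neq0$, independent of the data, and sets
\begin{equation}\label{scheme}
V_n=V_{n-1}-\gamma_n\xi_{A_n}(V_{n-1}),\qquad
\xi_A(v)=Av-\frac{\ip{Av}{v}}{\|v\|^2}\,v .
\end{equation}
The learning rates $\gamma_n>0$ are deterministic, with
\begin{equation}\label{steps}
\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty .
\end{equation}
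Accuracy is measured by the alignment loss and the Rayleigh quotient,
\[
\ell_n=1-\frac{\ip{V_n}{\theta_1}^2}{\|V_n\|^2},\qquad
\mu(V_n)=\frac{\ip{\Sigma V_n}{V_n}}{\|V_n\|^2}.
\]

Almost sure convergence was studied in \cite{krasulina,oja}. The closest earlier rate is due to Balsubramani, Dasgupta and Freund \cite{bdf}, who treat the top eigenvector. They obtain the order $1/n$ on an event of high probability, for bounded data, $\gamma_n=c/n$ with $cg>1$, and a uniform start at a late enough time. Their proof uses exponential supermartingales, a schedule of epochs and nested sample spaces. Raja and Bajwa \cite{raja} give a variance-dependent version, again for bounded data. Pham, Rinaldo and Sarkar \cite{prs1} obtain time-uniform bounds by stitching together maximal inequalities. Oja's scheme is linear up to normalization, and can be analyzed through products of random matrices \cite{jain}; see also \cite{prs2}. The recursion \eqref{scheme} is not such a product.

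There are also general results on stochastic approximation. Pelletier \cite{pelletier} gives rates on the event of convergence to a target. Convergence to an unstable point can be excluded when the noise is nondegenerate \cite{pemantle}. Recently Qiu, Ma, Milzarek and Zhang \cite{qiu} excluded it for a random start and invertible update maps, by a pathwise Lyapunov--Perron construction.

Chen \cite[Theorem 2.1]{chen} assumes only $g>0$, \eqref{steps} and $E\|A_n\|^2<\infty$, and asserts
\begin{equation}\label{claim}
|\hat\lambda_1-\lambda_1|\asymp_p\frac{K}{\sqrt n},\qquad
L(V_n,\theta_1)\asymp_p\frac{K}{g\sqrt n},
\end{equation}
where $K=\|\Sigma\|\big(\sqrt{E\|A_n\|^2}\vee\|\Sigma\|\big)$, $\hat\lambda_1=\ip{A_nV_n}{V_n}/\|V_n\|^2$ and $L(V_n,\theta_1)=E[\ell_n]$. \emph{This statement is false, so we cannot prove it verbatim.} It needs four corrections, which are justified by Corollary \ref{cor} and Section \ref{examples}.
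\begin{enumerate}
\item[(a)] The estimator $\hat\lambda_1$ is not consistent. The argument of \cite[Lemma 3.5]{chen} in fact concerns $\mu(V_n)$. We treat $\mu(V_n)$, and also a running average that can be computed from the data.
\item[(b)] The mean $E[\ell_n]$ can decay more slowly than every power of $n$. The argument of \cite[Lemma 3.6]{chen} concerns $\ell_n$ itself, and so does ours.
\item[(c)] The argument of \cite[Lemma 3.5]{chen} divides by $\lim\ip{V_n}{\theta_1}$, which can vanish. We prove the rate on the event that it does not, and show that this event has probability one for a random start.
\item[(d)] The exponent depends on the learning rate.
\end{enumerate}

We prove the corrected theorem under the same three hypotheses. The proof uses second moments and martingale convergence, with no epochs, stopping times, concentration inequalities or invariant manifolds.

Several of the ideas are borrowed. Playing the growth of $\ip{V_n}{\theta_1}$ against the boundedness of $\|V_n\|$ is Krasulina's argument, as presented in \cite{chen}. Discounting by a predictable factor is the device of Robbins and Siegmund \cite{rs}. The rate \eqref{rho} has the form found for Oja's scheme in \cite{jain}, and the exponent $2cg$ was predicted heuristically in \cite[Section 1.3]{bdf}. Comparing two trajectories that are separated along an escape direction comes from Jin et al.\ \cite{jin}. Pulling null sets back through the updates is as in \cite{lee,qiu}.

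\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or the operator norm, and $\F_n=\sigma(V_0,X_1,\dots,X_n)$. We write $y_n\lesssim_p x_n$ if for each $\epsilon>0$ there is an $M$ such that $P(|y_n/x_n|<M)>1-\epsilon$ for all large $n$. We write $y_n\asymp_p x_n$ if the same holds for the event $1/M<|y_n/x_n|<M$. (In \cite{chen} these definitions have ``$<1-\epsilon$'', evidently a misprint, since $M=1$ would make $\asymp_p$ vacuous.) Fixed positive factors such as $K$ do not affect either relation. The letter $C$ denotes constants that depend only on the law of $X_1$ and on the sequence $(\gamma_n)$.

\section{Main Results}

Put $t_n=\gamma_1+\dots+\gamma_n$ and
\begin{equation}\label{rho}
\rho_n=e^{-2gt_n}+\sum_{k=1}^n\gamma_k^2e^{-2g(t_n-t_k)} .
\end{equation}
By \eqref{steps} and dominated convergence, $\rho_n\to0$. We call the scheme \emph{diffuse} if $V_0/\|V_0\|$ has a density on the sphere, or if $X_1$ has a density on $\R^d$.

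\begin{theorem}\label{main}
Assume $\lambda_1<\lambda_2$, \eqref{steps} and $E\|A_n\|^2<\infty$.
\begin{enumerate}
\item For any start, $\ell_n$ converges almost surely to $0$ or to $1$. With $G=\{\ell_n\to0\}$,
\[
\ell_n\mathbf 1_G\lesssim_p\rho_n,\qquad
|\mu(V_n)-\lambda_1|\,\mathbf 1_G\lesssim_p\rho_n .
\]
\item If the scheme is diffuse, then $P(G)=1$.
\item If the scheme is diffuse and $\sum\gamma_n^2e^{2gt_n}<\infty$, then
\[
\ell_n\asymp_p\rho_n,\qquad|\mu(V_n)-\lambda_1|\asymp_p\rho_n .
\]
\end{enumerate}
\end{theorem}

For $\gamma_n=c/n$ we have $t_n=c\log n+O(1)$, so $\rho_n$ has the exact order
\begin{equation}\label{orders}
n^{-2cg}\ \text{ if }2cg<1,\qquad
\frac{\log n}{n}\ \text{ if }2cg=1,\qquad
\frac1n\ \text{ if }2cg>1 .
\end{equation}
The series in (3) converges in the first case. This determines when the rates \eqref{claim} hold. Since $\mu(V_n)$ involves $\Sigma$, we also consider the online estimator
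\[
\bar\lambda_n=\frac1n\sum_{k=1}^n\frac{\ip{A_kV_{k-1}}{V_{k-1}}}{\|V_{k-1}\|^2}.
\]

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let the scheme be diffuse and let $\gamma_n=c/n$.
\begin{enumerate}
\item Each of the bounds
\[
|\mu(V_n)-\lambda_1|\lesssim_p\frac{K}{\sqrt n},\qquad
\ell_n\lesssim_p\frac{K}{g\sqrt n}
\]
holds if and only if $4cg\ge1$. Each holds with $\asymp_p$ if and only if $4cg=1$.
\item If $4cg\ge1$, then $|\bar\lambda_n-\lambda_1|\lesssim_pK/\sqrt n$. This holds with $\asymp_p$ if $4cg>1$ and $\ip{X_1}{\theta_1}^2$ is not almost surely constant.
\end{enumerate}
\end{corollary}

For normal data, $\tr(\Sigma)^2\le E\|A_n\|^2\le3\tr(\Sigma)^2$, so $K$ is within a factor $\sqrt3$ of $\|\Sigma\|\tr(\Sigma)$. If $\Sigma$ is also nonsingular, the scheme is diffuse for every start.

The proof of Theorem \ref{main} does not use the positivity of $A_n$. Applied to $-A_n$, it gives the same theorem for the top eigenvector, with a plus sign in \eqref{scheme} and $g=\lambda_d-\lambda_{d-1}>0$.

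\section{Proof of the Theorem}

We use Doob's theorem: a submartingale or supermartingale that is bounded in $L^1$ converges almost surely to a finite limit.

The recursion commutes with multiplication by positive scalars, and the results concern only the direction of $V_n$. So we may take $\|V_0\|$ uniform on $[1,2]$, independent of $V_0/\|V_0\|$ and of the data.

Let $Q$ be the orthogonal projection onto $\theta_1^\perp$, and put
\[
T=\Sigma-\lambda_1I,\qquad\delta(v)=\mu(v)-\lambda_1,\qquad\sigma^2=E\|A_1\|^2 .
\]
Then $T\theta_1=0$ and $gQ\preceq T\preceq\|T\|Q$. Hence
\begin{equation}\label{compare}
g\,\ell_n\le\delta(V_n)\le\|T\|\,\ell_n ,
\end{equation}
and it is enough to prove the assertions about $\ell_n$. The mean step is
\begin{equation}\label{drift}
E[\xi_{A_n}(v)]=\xi_\Sigma(v)=Tv-\delta(v)v .
\end{equation}

We begin with the length of $V_n$.

\begin{lemma}\label{norm}
$\|V_n\|\ge1$ for all $n$, and $E[\sup_n\|V_n\|^2]<\infty$.
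\end{lemma}

\begin{proof}
The vector $\xi_A(v)$ is the projection of $Av$ onto $v^\perp$. By Pythagoras,
\[
\|V_{n-1}\|^2\le\|V_n\|^2\le(1+\gamma_n^2\|A_n\|^2)\|V_{n-1}\|^2 .
\]
Independence and monotone convergence give $E[\sup_n\|V_n\|^2]\le4\exp(\sigma^2\sum\gamma_n^2)$.
\end{proof}

The nonlinear term in \eqref{drift} inflates all coordinates by a common factor. We divide this factor out. Let
\[
\delta_n=\delta(V_{n-1}),\qquad S_n=\sum_{k=1}^n\gamma_k\delta_k,\qquad
W_n=e^{-S_n}V_n,\qquad a_n=\ip{V_n}{\theta_1}.
\]
The sum $S_n$ is nonnegative, nondecreasing and $\F_{n-1}$-measurable.

\begin{lemma}\label{upper}
(1) Almost surely $a_n^2$ converges, and $S_\infty<\infty$ if its limit is positive.
(2) $E\|QW_n\|^2\le C\rho_n$, and $QW_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Expand the squares using \eqref{scheme} and \eqref{drift}:
\begin{align}
E[a_n^2\mid\F_{n-1}]&\ge(1+2\gamma_n\delta_n)\,a_{n-1}^2,\label{first}\\
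E[\|QV_n\|^2\mid\F_{n-1}]&\le(1+2\gamma_n\delta_n-2g\gamma_n)\|QV_{n-1}\|^2
+\sigma^2\gamma_n^2\|V_{n-1}\|^2.\label{rest}
\end{align}

(1) By \eqref{first} and Lemma \ref{norm}, $a_n^2$ is a submartingale bounded in $L^1$, so it converges. Taking expectations in \eqref{first} and summing gives $2E[\sum\gamma_n\delta_na_{n-1}^2]\le\sup_nE[a_n^2]<\infty$. Hence $\sum\gamma_n\delta_n<\infty$ almost surely on $\{\lim a_n^2>0\}$.

(2) Use $1+x\le e^x$ in \eqref{rest}, and multiply by $e^{-2S_n}\le1$:
\[
E[\|QW_n\|^2\mid\F_{n-1}]\le e^{-2g\gamma_n}\|QW_{n-1}\|^2+\sigma^2\gamma_n^2\|V_{n-1}\|^2 .
\]
Since $\rho_0=1$ and $\rho_n=e^{-2g\gamma_n}\rho_{n-1}+\gamma_n^2$, induction gives $E\|QW_n\|^2\le C\rho_n$. Moreover, $\|QW_n\|^2-\sigma^2\sum_{k\le n}\gamma_k^2\|V_{k-1}\|^2$ is a supermartingale bounded in $L^1$, and the subtracted series converges. So $\|QW_n\|^2$ converges almost surely. Its limit is $0$ by Fatou's lemma.
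\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
If $a_n^2\to0$, then $1-\ell_n\le a_n^2\to0$. Otherwise, almost surely, $S_\infty<\infty$ and
\begin{equation}\label{key}
\ell_n\le\|QV_n\|^2\le e^{2S_\infty}\|QW_n\|^2\to0 .
\end{equation}
Thus $G=\{\lim a_n^2>0\}$ up to a null set. On $G$ the factor $e^{2S_\infty}$ is finite and does not depend on $n$. Finally, $\|QW_n\|^2\lesssim_p\rho_n$ by Markov's inequality.
\end{proof}

This proves the upper bound under the assumption $\lim a_n^2>0$, which \cite{chen} makes tacitly. The next two lemmas verify that assumption and give the lower bound at the same time.

\begin{lemma}\label{density}
If the scheme is diffuse, then $V_n$ has a density on $\R^d$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Fix a symmetric $A$ and $\gamma>0$, and let $f(v)=v-\gamma\xi_A(v)$. Let $\alpha$ be the largest eigenvalue of $A$. At a corresponding eigenvector the Rayleigh quotient of $A$ has zero gradient, so there $Df=I+\gamma(\alpha I-A)\succeq I$. The rational function $\det Df$ is therefore not identically zero, and it vanishes only on a null set. Elsewhere $f$ is a local diffeomorphism, so preimages of null sets are null. Conditioning on $A_n$, we see that $V_n$ has a density whenever $V_{n-1}$ does.

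If $V_0/\|V_0\|$ has a density on the sphere, then $V_0$ has a density. Suppose instead that $X_1$ has a density. Condition on $u=V_0/\|V_0\|$ and write $X_1=su+z$ with $z\perp u$. Then $V_1=\|V_0\|(u-\gamma_1sz)$. Here $sz$ has a density on $u^\perp$ and is independent of the uniform variable $\|V_0\|$, so $V_1$ has a density.
\end{proof}

\begin{lemma}\label{nonzero}
Let the scheme be diffuse, let $j\in\{1,2\}$, and put $h_n=e^{(\lambda_j-\lambda_1)t_n}$. If $\sum\gamma_n^2h_n^2<\infty$, then $h_n\ip{W_n}{\theta_j}$ converges almost surely to a nonzero limit.
\end{lemma}

\begin{proof}
\emph{The recursion for $W_n$ is nearly linear.} By homogeneity $W_n=F_n(W_{n-1})$, where
\[
F_n(w)=e^{-\gamma_n\delta(w)}\big(w-\gamma_n\xi_{A_n}(w)\big)
=e^{-\gamma_nT}w+M_n(w)+R(\gamma_n,w),
\]
with
\[
M_n(w)=-\gamma_ne^{-\gamma_n\delta(w)}\xi_{A_n-\Sigma}(w),\qquad
R(t,w)=e^{-t\delta(w)}\big(w-t\xi_\Sigma(w)\big)-e^{-tT}w .
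\]
Set these maps equal to $0$ at $w=0$. They are homogeneous of degree one in $w$ and smooth for $w\ne0$, so each is Lipschitz, with constant the largest norm of its derivative on the unit sphere. The map $M_n$ is linear in $A_n-\Sigma$. It therefore has mean zero and Lipschitz constant at most $C\gamma_n\|A_n-\Sigma\|$. By \eqref{drift}, $R(0,w)=\partial_tR(0,w)=0$ for all $w$. Taylor's formula in $t$, applied to $D_wR$, shows that $R(\gamma_n,\cdot)$ has Lipschitz constant at most $C\gamma_n^2$.

\emph{Two trajectories rarely have the same limit.} Fix $N\ge1$ and put $\tau_N=\sum_{n>N}\gamma_n^2h_n^2$. For $u\in\R^d$ let $W_N^u=u$ and $W_n^u=F_n(W_{n-1}^u)$ for $n>N$. For fixed $u$ and $u'$, the difference $D_n=W_n^u-W_n^{u'}$ satisfies
\[
D_n=e^{-\gamma_nT}D_{n-1}+m_n+r_n .
\]
Here $m_n$ is a martingale difference with $E\|m_n\|^2\le C\gamma_n^2E\|D_{n-1}\|^2$, and $r_n$ is $\F_{n-1}$-measurable with $\|r_n\|\le C\gamma_n^2\|D_{n-1}\|$. Since $\|e^{-\gamma_nT}\|\le1$, we get $E\|D_n\|^2\le(1+C\gamma_n^2)E\|D_{n-1}\|^2$, and so $E\|D_n\|^2\le C\|u-u'\|^2$. The $j$th coordinate telescopes:
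\[
h_n\ip{D_n}{\theta_j}=h_N\ip{u-u'}{\theta_j}
+\sum_{k=N+1}^nh_k\ip{m_k}{\theta_j}+\sum_{k=N+1}^nh_k\ip{r_k}{\theta_j}.
\]
The first sum is a martingale of $L^2$ norm at most $C\sqrt{\tau_N}\|u-u'\|$. Since $h_k\ge1$, the $L^2$ norms of the terms of the second sum add up to at most $C\tau_N\|u-u'\|$. Both sums therefore converge almost surely and in $L^2$.

Taking $u'=0$ shows that $Y_N(u)=\lim_nh_n\ip{W_n^u}{\theta_j}$ exists almost surely. (Use the upper limit where it does not, so that $Y_N$ is jointly measurable in $u$ and $X_{N+1},X_{N+2},\dots$.) Now let $u-u'$ be a nonzero multiple of $\theta_j$. If $Y_N(u)=Y_N(u')$, the two sums must cancel a term of size at least $\|u-u'\|$. By Chebyshev's inequality and $\tau_N\le\tau_0<\infty$,
\begin{equation}\label{pair}
P\big(Y_N(u)=Y_N(u')\big)\le C\tau_N .
\end{equation}

\emph{Hence one trajectory rarely has limit zero.} Let $\nu$ be an atomless probability measure on a line parallel to $\theta_j$, and let $Z=\nu\{u:Y_N(u)=0\}$. By Cauchy--Schwarz, Fubini and \eqref{pair},
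\[
(E[Z])^2\le E[Z^2]=\iint P\big(Y_N(u)=Y_N(u')=0\big)\,\nu(du)\,\nu(du')\le C\tau_N .
\]
By Lemma \ref{density}, the conditional law of $V_N$, given its projection onto $\theta_j^\perp$, is almost surely such a measure $\nu$. Since $V_N$ is independent of the later data, $P(Y_N(V_N)=0)\le\sqrt{C\tau_N}$.

By homogeneity, $\lim_nh_n\ip{W_n}{\theta_j}=e^{-S_N}Y_N(V_N)$ almost surely. The left side does not depend on $N$, and $\tau_N\to0$. So it vanishes with probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
For (2), apply Lemma \ref{nonzero} with $j=1$, so that $h_n=1$. Since $|a_n|\ge|\ip{W_n}{\theta_1}|$, we have $\lim a_n^2>0$ almost surely.

For (3), apply it with $j=2$. Since $\ell_n\ge\ip{W_n}{\theta_2}^2/\sup_k\|V_k\|^2$, we have $\liminf e^{2gt_n}\ell_n>0$ almost surely. The hypothesis of (3) gives $\rho_n\le Ce^{-2gt_n}$, so $\liminf\ell_n/\rho_n>0$ almost surely. Parts (1) and (2) give the matching upper bound.
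\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Combine Theorem \ref{main} with \eqref{orders}. In probability, $\sqrt n\,\ell_n$ tends to $\infty$ if $4cg<1$ and to $0$ if $4cg>1$. If $4cg=1$, then $\sqrt n\,\ell_n\asymp_p1$. By \eqref{compare}, the same holds for $\sqrt n\,\delta(V_n)$.

(2) Let $U_n=V_n/\|V_n\|$. For symmetric $B$,
\begin{equation}\label{quad}
|\ip{BU_n}{U_n}-\ip{B\theta_1}{\theta_1}|
=|\ip{B(U_n-\theta_1)}{U_n+\theta_1}|\le2\|B\|\sqrt{\ell_n}.
\end{equation}
With $\eta_k=\ip{(A_k-\Sigma)U_{k-1}}{U_{k-1}}-\ip{(A_k-\Sigma)\theta_1}{\theta_1}$, we have
\[
\sqrt n\,(\bar\lambda_n-\lambda_1)
=\frac1{\sqrt n}\sum_{k=1}^n\big(\ip{X_k}{\theta_1}^2-\lambda_1\big)
+\frac1{\sqrt n}\sum_{k=1}^n\eta_k+\frac1{\sqrt n}\sum_{k=1}^n\delta_k .
\]
By the central limit theorem, the first term has a normal limit, which is nondegenerate unless $\ip{X_1}{\theta_1}^2$ is constant. The $\eta_k$ are martingale differences, and $E[\eta_k^2]\le CE[\ell_{k-1}]\to0$ by \eqref{quad} and bounded convergence. So the second term tends to $0$ in $L^2$. By \eqref{compare}, \eqref{key} and Markov's inequality, the third term is $\lesssim_pn^{-1/2}\sum_{k<n}\rho_k$. This is bounded if $4cg=1$ and tends to $0$ if $4cg>1$.
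\end{proof}

\section{Examples}\label{examples}

Corollary \ref{cor} shows that correction (d) is needed. The following examples do the same for (a), (b) and (c).

\medskip
\noindent\textbf{The estimator $\hat\lambda_1$ is not consistent.} Take normal data with $\lambda_1>0$. For every start and every learning rate satisfying \eqref{steps}, $\ell_n\to0$ almost surely. By \eqref{quad},
\[
|\hat\lambda_1-\ip{X_n}{\theta_1}^2|\le2\|A_n\|\sqrt{\ell_n}\to0\quad\text{in probability}.
\]
So $\hat\lambda_1$ converges in law to $\lambda_1\chi_1^2$, and not to the constant $\lambda_1$.

\medskip
\noindent\textbf{A fixed start can fail.} As in \cite[Section 1.2]{bdf}, we put the data on the coordinate axes. Fix any $c,g>0$, and let $d=2$ and $\gamma_n=c/n$. Let $X_n=\pm\sqrt{k/c}\,e_1$ with probability $2^{-k-1}$ for each $k\ge1$, and $X_n=\pm\sqrt{2/c+2g}\,e_2$ with probability $1/2$, with a fair independent sign. All moments are finite, $\Sigma=\diag(1/c,\,1/c+g)$ and $\theta_1=e_1$. Writing $A_n=\diag(\alpha_n,\beta_n)$, we get from \eqref{scheme}
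\begin{equation}\label{axes}
a_n=a_{n-1}\big(1-\gamma_n(\alpha_n-\beta_n)\ell_{n-1}\big).
\end{equation}
Start from $V_0=(e_1+e_2)/\sqrt2$, which is not orthogonal to $\theta_1$. With probability $1/8$ we have $\alpha_1=2/c$. Then $a_n=0$ and $\ell_n=1$ for all $n\ge1$.

\medskip
\noindent\textbf{The expected loss has no polynomial rate.} Keep the same data and learning rate, and let $V_0$ be uniform on the unit circle. Fix $k\ge1$. The event $H_k=\{\alpha_i=i/c\text{ for }1\le i\le k\}$ has positive probability and is independent of $V_0$. On $H_k$, \eqref{axes} gives $a_i=a_{i-1}^3/\|V_{i-1}\|^2$ for $i\le k$, so $|a_k|\le|a_0|^{3^k}$.

Put $b=c\tr(\Sigma)$. Since $1-\ell_n\le|a_n|$ and $E|\alpha_i-\beta_i|=\tr(\Sigma)$, \eqref{axes} gives, for $n>k$,
\[
E[1-\ell_n\mid\F_k]\le|a_k|\prod_{i=k+1}^n(1+b/i)\le|a_k|\,n^b .
\]
Also $P(|a_0|\le x)\ge2x/\pi$ for $0\le x\le1$. Therefore
\[
E[\ell_n]\ge\frac12P(H_k)\,P\Big(|a_0|^{3^k}\le\frac1{2n^b}\Big)
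\ge\frac{P(H_k)}{\pi}\,(2n^b)^{-1/3^k}.
\]
As $k$ is arbitrary, $n^\epsilon E[\ell_n]\to\infty$ for every $\epsilon>0$, however large $cg$ is.

\section{Conclusion}

After division by the scalar $e^{S_n}$, Krasulina's recursion is linear in the mean up to summable errors. The upper bound, the success of a random start and the lower bound then all follow from second moments. We close with three comments.

\begin{enumerate}
\item When $2cg>1$, a diffuse scheme with $\gamma_n=c/n$ has $\ell_n\lesssim_p1/n$. This is the order in $n$ of offline PCA, and it needs neither bounded data nor a delayed start.

\item Our bounds, like those stated in \cite{chen}, are asymptotic. They do not replace the finite-sample bounds of \cite{bdf,prs1,raja}. The last example shows that, under our hypotheses, the factor $e^{2S_\infty}$ in \eqref{key} can be too large for any polynomial bound in expectation.

\item When $2cg\ge1$ we prove only an upper bound on $\ell_n$. We have not pursued lower bounds in that range, where the noise $QA_n\theta_1$ enters.
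\end{enumerate}

\end{document}
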